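# Sharp Error Bounds at Every Load for Discrete-Time Diffusion Approximations of the Hospital Midnight Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the midnight count in an $N$-bed ward with Poisson arrivals and iid integer lengths of stay that have finite moments of all orders. For every offered load $1\le R<N$, its stationary law and that of a discrete-time diffusion are at Kolmogorov distance of exact order $\min\{1-R/N,\,R^{-1/2}\}$, and at Wasserstein distance of exact order one patient. The constants depend only on the length-of-stay distribution. For geometric stays, we also prove a square-integrability conjecture of Dai and Shi.

Dai and Shi [4, 5] model an inpatient ward as a single pool of beds in which the length of stay (LOS) is counted in midnights. Their time-of-day performance measures are computed from the stationary distribution of the midnight count. For geometric LOS, the note [4] replaces this distribution by that of a discrete-time diffusion, intended for large wards with utilization $\rho$ near one. The note proves weak convergence over finitely many days in the Quality- and Efficiency-Driven (QED) regime, where $1-\rho$ is of order $N^{-1/2}$. Its evidence for the stationary approximation is numerical.

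This paper finds the order of the stationary error for every LOS distribution with finite moments of all orders, uniformly over $N$ and all stable offered loads $R\ge1$. As $\rho\uparrow1$ the mean queue grows like $1/(1-\rho)$, yet the error in the mean stays bounded and the error in the distribution function falls to order $1-\rho$. One bound covers the QED regime, classical heavy traffic, and every regime between them.

We state the results in Section 1 and give a Markov description of both systems in Section 2. Section 3 solves the Poisson equation of the diffusion, and Section 4 proves the error bounds. Section 5 proves the conjecture on which the projection algorithm of [4] rests.

## 1 Error bounds for the single-pool model

The daily arrival counts $A_t$, $t\in\mathbb Z$, are iid Poisson with mean $\Lambda$. Patients are admitted to $N$ beds in order of arrival, and no bed stays empty while a patient waits. The stays are iid copies of $S\in\{1,2,\dots\}$, independent of the arrivals. A patient admitted on day $t$ with LOS $s$ holds a bed at the midnights ending days $t,\dots,t+s-1$. Put $p_k=\mathbb P(S=k)$, $m=\mathbb ES$, $R=\Lambda m$ and $\rho=R/N$. We assume
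$$\mathbb ES^q<\infty\ \text{ for all }q,\qquad 1\le R<N. \tag{1}$$

Let $X_t$ be the stationary number of patients, waiting or in a bed, at the midnight ending day $t$. The hours of arrival and discharge do not affect $X$. Hence $X$ is also the first-come first-served $M/G/N$ queue with integer service times, observed at integer times. We use two classical facts about that queue: under (1), $X_t$ has finite moments of all orders [13], and $(X_t-N)^+$ is stochastically decreasing in $N$.

Let $Z^*$ be a centered stationary Gaussian sequence with $\operatorname{Cov}(Z^*_0,Z^*_k)=\Lambda\,\mathbb E(S-|k|)^+$. The *discrete-time diffusion* is defined by
$$X^*_t=R+Z^*_t+\sum_{k\ge1}p_k\,(X^*_{t-k}-N)^+ . \tag{2}$$
We take the stationary solution obtained by starting with no queue in the remote past; see Section 2.1. Equation (2) is the lattice form of Reed's equation [16], and it appears for bounded $S$ in Gamarnik and Momčilović [8].

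If $p_k=\mu(1-\mu)^{k-1}$, subtracting $(1-\mu)X^*_{t-1}$ from (2) gives
$$X^*_t=X^*_{t-1}+\mu(X^*_{t-1}-N)^-+\xi_t, \tag{3}$$
where the $\xi_t$ are iid normal with mean $\Lambda-N\mu$ and variance $\Lambda(2-\mu)$. In this case $X^*-N$ is exactly the process of [4].

**Theorem 1.** *Assume (1), and put $\Delta=\min\{1-\rho,R^{-1/2}\}$. There is a constant $C$, depending only on the distribution of $S$, such that*
$$C^{-1}\Delta\le\sup_{v\in\mathbb R}\big|\mathbb P(X_0\le v)-\mathbb P(X_0^*\le v)\big|\le C\Delta,$$
$$C^{-1}\le\sup_{h\ 1\text{-Lipschitz}}\big|\mathbb Eh(X_0)-\mathbb Eh(X^*_0)\big|\le C .$$
*Moreover, $X_0^*$ has a continuous density $\pi^*$, and*
$$\sup_{k\in\mathbb Z}\big|\mathbb P(X_0=k)-\pi^*(k)\big|\le C\Delta R^{-1/2}.$$

**Corollary 1.** *Assume (1) and $N-R\le2\sqrt R$. With $C$ depending only on the distribution of $S$,*
$$\left|\frac{\mathbb E(X_0-N)^+}{\mathbb E(X_0^*-N)^+}-1\right|\le C(1-\rho),\qquad 
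\left|\frac{\mathbb P(X_0<N)}{\mathbb P(X_0^*<N)}-1\right|\le \frac{C}{\sqrt R}.$$

For example, with one spare bed the Kolmogorov error has order $1/N$. The lower bounds in Theorem 1 hold because $X_0$ is integer-valued. We do not compute $C$, we do not claim uniformity in $m$, and we do not treat nonlattice service times.

Error bounds uniform in the load are known for exponential service, from Gurvich, Huang and Mandelbaum [10] and Braverman, Dai and Feng [3]. For the hospital model, the bounds of Dai and Shi [5] and Feng and Shi [6] concern geometric LOS, and they vanish only when $\mu\to0$. In the QED regime, rates are known for deterministic service [12] and for phase-type service with abandonment [2]. Stationary convergence without a rate is proved in [8] and [1]. For general service at every load, Li and Goldberg [14] and Hong [11] bound the mean queue by a multiple of $1/(1-\rho)$. We know of no earlier approximation with bounded error, uniformly in $N$ and $\rho$, for a general class of service distributions.

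The key step is to control the Poisson equation as $\beta=(N-R)/\sqrt R$ tends to zero. The system then relaxes over about $\beta^{-2}$ days. Adding up one-day errors would suggest a total of $\beta^{-2}R^{-1/2}$, whereas the Kolmogorov bound is $\beta R^{-1/2}$. We split the solution into an explicit part and a boundary correction. A killed renewal walk represents the gradient of the correction, and its third derivatives turn out to be summable over the queue length.

The comparison through a Poisson equation follows Gurvich [9] and Braverman and Dai [2]. An always-busy comparison system is used by Gamarnik and Goldberg [7]. Separating out a boundary correction is in the spirit of Siegmund [17].

Throughout, $C$ depends only on the law of $S$ and on any moment exponent $q$ in use. We write $\langle v\rangle=1+|v|$, and $\|\cdot\|_q$ for the $L^q$ norm. A sequence is *rapid* if it decays faster than every power.

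## 2 Markov description of the two systems

If the support of $S$ has greatest common divisor $d>1$, observing $X$ and $X^*$ every $d$ days gives the same models with $S/d$ and $d\Lambda$. We therefore assume that the divisor is one. Set
$$\varepsilon=R^{-1/2},\quad \beta=\varepsilon(N-R),\quad \theta=\beta/m,\quad x_t=\varepsilon(X_t-N),\quad a_t=\varepsilon(A_t-\Lambda).$$

### 2.1 System equations

Let $\bar F_k=\mathbb P(S>k)$ for $k\ge0$. Its generating function $(1-\mathbb Ez^S)/(1-z)$ is smooth and has no zeros on the closed unit disk. The reciprocal therefore has rapid coefficients $c_k$, with $c_0=1$ and $\sum_kc_k=1/m$. The sum $r_k=c_0+\dots+c_k$ is the probability that a walk from $0$ with iid steps $S$ visits $k$. These sequences are zero at negative indices. Define
$$g_s(k)=r_k-r_{k-s}\quad(k\ge1),\qquad g_s(0)=0 .$$
Then $\mathbb Eg_S=0$, and $(\bar F*g_s)(k)=1\{s>k\}-\bar F_k$ for $k\ge0$.

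Let $B_t\le N$ be the number of admissions on day $t$, and let $S_{t,i}$ be their stays. Put
$$\zeta_t=\varepsilon\sum_{i\le B_t}g_{S_{t,i}},\qquad d_t=a_t-\theta+\sum_{k\ge1}\zeta_{t-k}(k).$$
Counting patients gives
$$X_t=(X_t-N)^++\sum_{k\ge0}\sum_{i\le B_{t-k}}1\{S_{t-k,i}>k\},\qquad 
\varepsilon(B_t-\Lambda)=a_t-(x_t^+-x_{t-1}^+). \tag{4}$$
Center the indicators and substitute for $B$. This yields the first equation below, and convolution with $c$ yields the equivalent second one:
$$x=\bar F*d+p*x^+,\qquad\quad x_t^+-x_{t-1}^+=d_t+(c*x^-)_t . \tag{5}$$
In particular, $x^-\le(\bar F*d)^-$.

Let $\hat g=\sum_s\sqrt{p_s}\,\gamma_sg_s$, with independent standard normal $\gamma_s$. It has the same covariance as $g_S$. Let $a^*_t$ be $N(0,1/m)$ variables and $\zeta^*_t$ be copies of $\hat g/\sqrt m$, all independent. Define $d^*$ from them as above. The sequence $\bar F*d^*+\beta$ is centered Gaussian with covariance $\mathbb E(S-|k|)^+/m$, so we may take it to be $\varepsilon Z^*$. Then (2) is (5) for $x^*=\varepsilon(X^*-N)$.

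To construct $x^*$, start (2) with no queue before day $-n$. The solution increases with $n$. By induction, its positive part at time $t$ is at most
$$\mathbb E'\sup_{k\ge0}\sum_{i<k}\big(\varepsilon Z^*_{t-\sigma_i}-\beta\big),$$
where $\mathbb E'$ averages over an independent walk $\sigma$ with $\sigma_0=0$ and steps $S$. Given the walk, the $k$th sum is normal with mean $-\beta k$ and variance at most $Ck$. The increasing limit is therefore a stationary solution with finite moments of all orders.

### 2.2 The state

The state at the start of day $t$ is the sequence
$$\omega_t(k)=1\{k=1\}(x_{t-1}^+-\theta)+\sum_{j\ge1}\big(\zeta_{t-j}(k+j-1)+c_{k+j-1}x^-_{t-j}\big),\qquad k\ge1 .$$
Let $e_1=(1,0,0,\dots)$. By (5),
$$x_t=\omega_t(1)+a_t,\qquad \omega_{t+1}=\Psi(\omega_t+a_te_1)+\zeta_t,$$
where
$$\Psi(z)(k)=z(k+1)+c_kz(1)^-+1\{k=1\}\big(z(1)^+-\theta\big).$$
With the starred noises this is a Markov chain, whose transition operator we denote by $\mathbf P$. The *free chain*, with operator $\mathbf P^0$, uses instead the affine map
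$$\Psi^0(z)(k)=z(k+1)+1\{k=1\}\big(z(1)-\theta\big).$$
The two maps agree when $z(1)\ge0$.

Write $\omega[t]=\sum_{k\le t}\omega(k)$ and $|\omega|_L=\sum_kk^L|\omega(k)|$. The state space is $\{|\omega|_8<\infty\}$. We measure a state by
$$\ell(\omega)=1+\omega(1)^-+\sum_{k\ge2}k^4|\omega(k)|,\qquad \bar\ell(\omega)=\ell(\omega)+\omega(1)^+ .$$
A long queue makes $\bar\ell$ large but does not affect $\ell$.

Let $\mathcal F_t$ be the history through day $t$, including the stays of the patients admitted so far. Since $|g_s(k)|\le\min\{1,\sum_{i>k-s}|c_i|\}$, the sequence $\|g_S(k)\|_q$ is rapid. The Minkowski and Marcinkiewicz–Zygmund inequalities give
$$\mathbb E\big[|\zeta_t|_{15}^q\mid\mathcal F_{t-1},A_t\big]\le C(\varepsilon^2B_t)^{q/2},\qquad q\ge2. \tag{6}$$

Put $Y=\omega_0(1)$ and $Y^*=\omega^*_0(1)$. Then $x_0=Y+a_0$ and $x_0^*=Y^*+a_0^*$ are sums of independent terms. Let $\vartheta=\min\{\theta,2/m\}$. Since $1-\rho=\varepsilon\beta/(1+\varepsilon\beta)$, the ratio $\varepsilon\vartheta/\Delta$ lies between two positive constants. For $v_0\in\mathbb R$, define
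$$\kappa(v)=\vartheta+\langle v\rangle^{-5/4}+\langle v-v_0\rangle^{-5/4}.$$
Shifts change our weights only by polynomial factors:
$$\kappa(v+v')\le\langle v'\rangle^2\kappa(v),\qquad \ell(\omega+\omega')\le\langle|\omega'|_4\rangle\,\ell(\omega). \tag{7}$$
Call $f\in C^5(\mathbb R)$ *admissible* if $f'$ is integrable and $|f^{(i)}|\le\kappa$ for $1\le i\le5$. The upper bounds in Theorem 1 will follow from the next result.

**Proposition 1.** *Under (1), every admissible $f$ satisfies $|\mathbb Ef(Y)-\mathbb Ef(Y^*)|\le C\varepsilon\vartheta$, uniformly in $v_0$.*

### 2.3 Estimates from the basic adjoint relationship

From here through Section 4.2 we assume $\beta\le2$. Then $\vartheta=\theta\le2$ and $B_t\le3R$. Put
$$\nu_t=|a_t|+|\zeta_t|_{15},\qquad M=1+\sup_{j\ge0}\nu_{-j}/\langle j\rangle .$$
By (6), $\mathbb E[\nu_t^q\mid\mathcal F_{t-1}]\le C$ for every $q$. Hence $\mathbb EM^q\le C$.

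**Lemma 1.** *For $\beta\le2$, the following hold for both stationary systems.*

*(a) For $j\ge0$,*
$$x^-_{-j}+|x^+_{-j}-x^+_{-j-1}|+\ell(\omega_{1-j})\le C\langle j\rangle M,\qquad |\omega_{1-j}-x_0e_1|_8\le C\langle j\rangle^2M .$$

*(b) For every $v$, $\ \mathbb E[M^q1\{|x_0-v|\le1\}]\le C\theta$.*

*(c) $\|x_0\|_q\le C/\theta$.*

*Proof.* (a) From $|\zeta_t(k)|\le k^{-15}\nu_t$ we get $|d_{-j}|\le C\langle j\rangle M$. By (5), the same bound holds for $x^-_{-j}$ and then for $|x^+_{-j}-x^+_{-j-1}|$. By the definition of the state, it also holds for $|\omega_{1-j}-x^+_{-j}e_1|_8$. Summing the increments of $x^+$ gives the last claim.

(b) Put $V_t=\omega_t[\infty]$. Summing the coordinates of $\Psi$ gives
$$V_1=V_0+a_0+\zeta_0[\infty]-\theta+x_0^-/m . \tag{8}$$
Drop the last term and apply conditional Jensen to $\zeta_0$. Stationarity then gives
$$\mathbb E\big[(V_0+a_0-v)^+-(V_0-v)^+\big]\le\theta .$$
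Given $V_0$, the expression in brackets has mean at least $(\frac12\mathbb E|a_0|-|V_0-v|)^+$. Also $\mathbb E|a_0|\ge C^{-1}$, because $a_0$ has variance $1/m$ and bounded fourth moment. Thus
$$\mathbb P(|V_0-v|\le h)\le C\theta h,\qquad h\ge1 .$$
With (a), this handles the event $M<4$.

Suppose now that $2^i\le M<2^{i+1}$ with $i\ge2$, and that $|x_0-v|\le1$. For some $j\ge0$ we then have both
$$\nu_{-j}\ge2^{i-1}\langle j\rangle\quad\text{and}\quad|V_{-j}-v|\le C2^i\langle j\rangle^2 .$$
The second event belongs to $\mathcal F_{-j-1}$. The two together have probability at most $C\theta\,2^i\langle j\rangle^2(2^i\langle j\rangle)^{-q-4}$. Multiply by $2^{(i+1)q}$ and sum over $i$ and $j$.

(c) Expand $\mathbb E(V_1^+)^{q+1}=\mathbb E(V_0^+)^{q+1}$ to second order using (8). By (a), $|V_1-V_0|\le CM$, and $|V_0|\le CM$ when $x_0<0$. Hölder's inequality gives
$$\theta\|V_0^+\|_q^q\le C\big(1+\|V_0^+\|_q^{q-1}\big).$$
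So $\|V_0^+\|_q\le C/\theta$, and $|x_0|\le V_0^++CM$. ∎

On $\{x_{-j}<0\}$, part (a) gives $|x_0|\le C\langle j\rangle^2M$, and hence $1\le C\langle j\rangle^4M^2\kappa(x_0)$. Summing (b) over unit intervals therefore yields
$$\mathbb E[M^q\kappa(x_0)]\le C\theta,\qquad \mathbb P(x_0<0)\le C\theta,\qquad \mathbb E[M^qx^-_{-j}]\le C\langle j\rangle^5\theta . \tag{9}$$

## 3 The Poisson equation of the discrete-time diffusion

This section concerns only the Gaussian chains, so we omit the stars. We write $\partial_j=\partial/\partial\omega(j)$, and $\ell,\bar\ell$ for $\ell(\omega),\bar\ell(\omega)$. In a bound on a partial derivative, $n$ is the largest index differentiated.

**Proposition 2.** *Let $\beta\le2$ and let $f$ be admissible. There is a function $u$ with $u(\omega)-\mathbf Pu(\omega)=f(\omega(1))-\mathbb Ef(Y^*)$ and*
$$|\partial_ju|\le Cj^3\bar\ell^{\,3},\qquad|\partial_i\partial_ju|\le Cn^8\ell^5,\qquad|\partial_i\partial_j\partial_ku|\le Cn^8\ell^5\kappa(\omega(1)). \tag{10}$$

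By density of the finitely supported sequences, (10) justifies Taylor expansion with a third-order remainder in any direction of finite $|\cdot|_8$ norm. We construct $u$ as $u^0+u^1$.

### 3.1 The free part

**Lemma 2.** *There is a function $u^0$ such that $u^0(\omega)-\mathbf P^0u^0(\omega)-f(\omega(1))$ is constant, and*
$$|\partial_ju^0|\le C(j+\bar\ell^{\,2}),\qquad|\partial_i\partial_ju^0|\le C\ell,\qquad|\partial_i\partial_j\partial_ku^0|\le Cn^2\ell^3\kappa(\omega(1)).$$

*Proof.* Start the free chain from $\omega$ on day 1. Its first coordinate on day $t$ is $\omega[t]+W_t$, where
$$W_t=\sum_{s=1}^{t-1}\big(a_s-\theta+\zeta_s[t-s]\big).$$
This variable is normal, with mean $-\theta(t-1)$ and variance $\sigma^2(t-1)+\varsigma+O(t^{-4})$. Here $\sigma^2\ge1/m$ and $\varsigma$ depend only on the law of $S$. Put $f_t(v)=\mathbb Ef(v+W_t)$ and
$$u^0(\omega)=\sum_{t\ge1}\big(f_t(\omega[t])-f_t(0)\big)-\omega[\infty]\sum_{t\ge1}f_t'(0).$$
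For fixed $\theta>0$, the densities of $W_t$, $t\ge2$, and the absolute values of their derivatives have bounded sums over $t$. Since $f'$ is integrable, these series and their derivatives converge.

The operator $\mathbf P^0$ maps $f_t(\omega[t])$ to $f_{t+1}(\omega[t+1])$, and $\omega[\infty]$ to $\omega[\infty]-\theta$. The first claim follows by telescoping, because $f_t(\omega[t])\to f(-\infty)$.

For the bounds, first consider the operator $\Pi$ that averages a function over an $N(-\theta,\sigma^2)$ shift. Its Fourier multiplier is $e^{-\psi}$, where $\psi=\sigma^2\lambda^2/2+\mathrm i\theta\lambda$. The map $f'\mapsto\sum_{s\ge1}\Pi^sf''$ has multiplier
$$\frac{\mathrm i\lambda}{e^{\psi}-1}=\frac{\psi}{e^\psi-1}\cdot\frac1{\theta-\mathrm i\sigma^2\lambda/2}.$$
The partial sums are dominated by twice the modulus of this expression, so Fourier inversion applies.

Since $\operatorname{Re}\psi$ vanishes only at $\lambda=0$, the first factor is a Schwartz function, uniformly for $0\le\theta\le2$. Let $\chi$ be its convolution kernel. Then
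$$\sum_{s\ge1}\Pi^sf''=\chi*J,\qquad J(v)=\frac2{\sigma^2}\int_0^\infty e^{-2\theta s/\sigma^2}f'(v+s)\,ds .$$
From $|f'|\le\kappa$ we get $|J|\le C$. Since $J'=2(\theta J-f')/\sigma^2$, we also get $|J'|\le C\kappa$. By (7),
$$\Big|\sum_{s\ge1}\Pi^sf''\Big|\le C,\qquad\Big|\sum_{s\ge1}\Pi^sf'''\Big|\le C\kappa. \tag{11}$$

A second or third partial derivative of $u^0$ equals $\sum_{t\ge n}f_t^{(i)}(\omega[t])$, with $i=2$ or $3$. Choose $t_0$ with $\sigma^2(t_0-1)+\varsigma>0$, and bound the terms $t\le t_0$ directly. In the other terms, replace $\omega[t]$ by $\omega[\infty]$ and the variance of $W_t$ by $\sigma^2(t-1)+\varsigma$. Since $|\omega[t]-\omega[\infty]|\le\ell t^{-4}$, the $t$th term changes by at most
$$C\ell t^{-4}\min\{1,\ t^2\ell^2\kappa(\omega(1))\}.$$
What remains is a sum from (11), evaluated at $\omega[\infty]$ and averaged over a normal shift with second moment $O(n^2)$. This proves the last two bounds. The first follows from the second and $|\partial_ju^0(0)|=|\sum_{t<j}f_t'(0)|\le Cj$. ∎

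### 3.2 The effect of a perturbation

Start the chain $\mathbf P$ from $\omega$ on day 1. Then (5) holds for $t\ge1$, with $x_t=d_t=0$ for $t\le0$ and
$$d_t=\omega(t)+a_t-\theta1\{t\ge2\}+\sum_{s=1}^{t-1}\zeta_s(t-s).$$
Put $z_t=\omega_t+a_te_1$. We have $z_t(1)=x_t$ and, for $k\ge2$,
$$z_t(k)=\omega(t+k-1)+\sum_{s=1}^{t-1}\big(\zeta_s(t+k-1-s)+c_{t+k-1-s}x_s^-\big). \tag{12}$$
Let $\delta=1/100$ and $\tilde M=1+\sup_{t\ge1}t^{-\delta}\nu_t$. This variable has bounded moments of all orders. From $x^-\le(\bar F*d)^-$ and (12),
$$x_t^-\le\ell(z_t)\le C\ell\tilde Mt^\delta. \tag{13}$$

Fix $j$, and let a dot denote the pathwise derivative with respect to $\omega(j)$. Almost surely no $x_t$ with $t\ge1$ is zero, so
$$\dot x_t=\bar F_{t-j}+\sum_{k\ge1}p_k1\{x_{t-k}>0\}\dot x_{t-k}.$$
Call day $t$ *idle* if $x_t<0$. Run an independent walk that starts at $j+i$ with probability $\bar F_i/m$ and moves forward with steps $S$. Let $\tau$ be the first idle day it visits. Write $\mathbb P'$ and $\mathbb E'$ for averages over the walk alone. Iterating the last display gives
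$$\dot x_t=m\,\mathbb P'(\text{the walk visits }t,\ \tau\ge t). \tag{14}$$
Differentiating (12), and using $\tau\ge j$ and the rapid decay of $c$, we obtain
$$|\dot z_t|_1\le Cj\,\mathbb E'\langle(t-\tau)^+\rangle^{-3},\qquad|\dot z_t|_2\le Cj^2. \tag{15}$$

Let $K$ be one plus the number of idle days up to $\tau$.

**Lemma 3.** *For every set of idle days, $\mathbb E'K^q\le Cj^q$. Moreover, for $\beta\le2$,*
$$\mathbb P(\tau>t)\le Cj\bar\ell\,t^{-1/5}.$$

*Proof.* Choose $k_0\ge1$ such that $r_k\ge1/(2m)$ for $k\ge k_0$. Run the walk in rounds. From position $s$, take as target the first idle day at or after $s+k_0$, and continue until the walk reaches or passes it. If there is no target, at most $k_0$ idle days remain.

The target is hit with probability at least $1/(2m)$. The overshoot $O$ satisfies $\mathbb P'(O=i)\le\bar F_i$, and the round passes at most $k_0+O$ idle days. The number of rounds up to $\tau$ has a geometric tail, and the starting point has $L^q$ norm at most $Cj$. Minkowski's inequality proves the first claim.

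Summing the second equation in (5) gives
$$0\le x_s^+=\sum_{i=1}^sd_i+\sum_{i=1}^sr_{s-i}x_i^- .$$
Let $\Sigma_s=\sum_{i=1}^s(a_i+\zeta_i[\infty])$, a centered Gaussian random walk. The first sum differs from $\omega[s]+\Sigma_s-\theta(s-1)$ by at most $C\tilde Ms^\delta$. For $s<\tau$, the second has at most $K$ nonzero terms. By (13), the event $\tau>t$ implies
$$\Sigma_s\ge\theta(s-1)-C\bar\ell K\tilde Mt^\delta\qquad\text{for all }s\le t. \tag{16}$$
The standard bound $\mathbb P(\min_{s\le t}\Sigma_s\ge-v)\le C\langle v\rangle t^{-1/2}$ now gives
$$\mathbb P(\tau>t)\le\mathbb P(K\tilde M>t^{1/5})+C\bar\ell\,t^{1/5+\delta-1/2}\le Cj\bar\ell\,t^{-1/5}.\qquad∎$$

### 3.3 The boundary correction

*Proof of Proposition 2.* Define
$$G(z)=\mathbb E\big[u^0(\Psi(z)+\zeta_1)-u^0(\Psi^0(z)+\zeta_1)\big].$$
Then $(\mathbf P-\mathbf P^0)u^0(\omega)=\mathbb E_\omega G(z_1)$. The function $G$ is locally Lipschitz and vanishes for $z(1)\ge0$. On $z(1)<0$ both maps are affine and $\bar\ell(z)=\ell(z)$. There Lemma 2 gives $|\partial_kG|\le Ck\,\ell(z)^2$, and it bounds the second and third partial derivatives by $Cn^2\ell(z)^3$.

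*Construction and first derivatives.* Put
$$u^1(\omega)=\sum_{t\ge1}\big(\mathbb E_\omega G(z_t)-\mathbb E_0G(z_t)\big),\qquad H_j=\sum_{t\ge1}DG(z_t)\dot z_t .$$
Only idle days contribute to $H_j$. By (13) and (15),
$$\sum_t|DG(z_t)\dot z_t|\le Cj\ell^2\tilde M^2\,\mathbb E'[K\tau^{2\delta}].$$
Lemma 3 gives $\|\tau^{2\delta}\|_8\le C(j\bar\ell)^{1/10}$ and $\|\tilde M^2K\|_8\le Cj$. Hence
$$\Big\|\sum_t|DG(z_t)\dot z_t|\Big\|_4\le Cj^3\ell^2\bar\ell^{\,1/10}. \tag{17}$$
Integrating (17) one coordinate at a time shows that the series for $u^1$ converges absolutely, with polynomial growth, and that $\partial_ju^1=\mathbb EH_j$.

Telescoping gives
$$u^1(\omega)-\mathbf Pu^1(\omega)=\mathbb E_\omega G(z_1)-\lim_t\mathbb E_\omega G(z_t).$$
The limit exists by dominated convergence on the left. It does not depend on $\omega$, because the terms of the series tend to zero. Thus $u=u^0+u^1$ satisfies $u-\mathbf Pu=f(\omega(1))-\text{const}$. Integration against the stationary law identifies the constant as $\mathbb Ef(Y^*)$.

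*Two further derivatives.* We differentiate $\mathbb EH_j$ once or twice more, with all indices at most $n$. Fix $T\ge n$ and split the sum over days as $H_j=H^{\le T}+H^{>T}$.

The variables $z_t$ and $\dot z_t$ depend on $\omega(s)$ and $a_s$, for $s\le t$, only through $\omega(s)+a_s$. For these coordinates we differentiate the normal density of $\omega(s)+a_s$. This inserts a polynomial weight of bounded $L^2$ norm. A coordinate $\omega(s)$ with $s>t$ enters only through the first term of (12), so for it we differentiate $G$. By Cauchy–Schwarz, (13) and (15), the derivatives of $\mathbb EH^{\le T}$ and $\mathbb EH^{>T}$ are bounded respectively by
$$CT^6\ell^3\max_{t\le T}\mathbb P(x_t<0)^{1/2}\qquad\text{and}\qquad C\|H^{>T}\|_2. \tag{18}$$

Let $y=\omega(1)$. If $y<16n\ell$, take $T=n$. Then $\bar\ell\le Cn\ell$ and $\kappa(y)\ge C^{-1}(n\ell)^{-5/4}$. So (17) and (18) give (10) for $u^1$.

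If $y\ge16n\ell$, take
$$T=\big\lfloor\min\{y^{3/2},\,y/(4\theta)\}\big\rfloor\ge y/16 .$$
Let $\mathcal E$ be the event that one of the first $T$ days is idle. The chain agrees with the free chain until its first idle day. For $t\le T+1$, the free value of $x_t$ is normal with mean at least $y/2$ and variance at most $Cy^{3/2}$. Therefore
$$\mathbb P(\mathcal E)\le Te^{-\sqrt y/C},$$
and the first bound in (18) is at most $C\ell^3y^{-2}$.

Let $H^\circ$ be the variable $H^{>T}$ computed with $\Psi^0$ in place of $\Psi$ for the first $T$ steps. After these steps the perturbation is $e_1$. So $H^\circ$ is $H_1$ for a chain started from the free state on day $T+1$. At that state, $\ell$ and $\bar\ell$ have $L^q$ norms at most $C\ell(\omega)$ and $Cy$, respectively. By (17),
$$\|H^\circ\|_4\le C\ell^2y^{1/10}.$$
The difference $H^{>T}-H^\circ$ vanishes outside $\mathcal E$. Differentiating the normal densities as before bounds its contribution by
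$$C\|H^{>T}-H^\circ\|_4\,\mathbb P(\mathcal E)^{1/4}\le Cn^3\ell^2y^{-2}.$$

Finally, $H^\circ$ depends on $\omega(s)$ and $a_s$, for $s\le T$, only through the single sum $\sum_{s\le T}(\omega(s)+a_s)$. This sum is normal with variance $T/m$, so each derivative gains a factor $T^{-1/2}$. One derivative of $\mathbb EH^\circ$ is at most $C\ell^2y^{1/10}T^{-1/2}\le C\ell^2$. Two derivatives are at most
$$C\ell^2y^{1/10}T^{-1}\le C\ell^2\big(y^{-7/5}+\theta\big)\le C\ell^2\kappa(y).$$
This proves (10) for $u^1$, and Lemma 2 proves it for $u^0$. ∎

## 4 Comparing the midnight count with the diffusion

Unstarred variables again refer to the stationary ward. Put $w=\Psi(\omega_0+a_0e_1)$ and $\bar u(z)=\mathbb Eu(z+\zeta_0^*)$, taking the starred noises independent of the ward. Stationarity gives $\mathbb Eu(\omega_0)=\mathbb Eu(\omega_1)$. By Proposition 2,
$$\mathbb Ef(Y)-\mathbb Ef(Y^*)=\mathbb E\big[\bar u(w)-\bar u(\Psi(\omega_0+a_0^*e_1))\big]+\mathbb E\big[u(w+\zeta_0)-\bar u(w)\big]. \tag{19}$$
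We show that each term on the right is $O(\varepsilon\theta)$ when $\beta\le2$.

Both estimates use Lindeberg's replacement argument. A sum of $O(R)$ independent centered terms, each of size $O(\varepsilon)$ in every $L^q$, is replaced term by term with Gaussian variables of the same covariance. Taylor expansion leaves $O(R)$ remainders of order $\varepsilon^3$. All intermediate sums have bounded moments, as in (6). By (7), the total error is at most $C\varepsilon$ times the third-derivative bound at the base point.

### 4.1 Arrival process

Write $A_0$ as a sum of $\lceil R\rceil$ iid Poisson variables, whose mean lies in $[1/(2m),1/m]$. We use the nonuniform Berry–Esseen theorem [15, Chapter V]. It bounds the error at $v$ in the distribution function of a standardized sum of $k$ iid terms by a constant times $k^{-1/2}\langle v\rangle^{-q}$. The constant depends only on $q\ge3$ and the standardized absolute $q$th moment. Hence
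$$|\mathbb P(a_0\le v)-\mathbb P(a^*_0\le v)|\le C\varepsilon\langle v\rangle^{-6}. \tag{20}$$

Condition on $\omega_0$ and write $\ell=\ell(\omega_0)$. Decompose
$$\bar u(\Psi(\omega_0+ve_1))=\varphi_0(v)+\varphi_1(v),\qquad \varphi_0(v)=\bar u(\Psi^0(\omega_0+ve_1)).$$
By (7) and (10), $|\varphi_0'''(v)|\le C\ell^7\langle v\rangle^7\kappa(Y)$. Replacing $a_0$ by $a_0^*$ in $\varphi_0$ thus costs at most $C\varepsilon\ell^7\kappa(Y)$.

The function $\varphi_1$ is continuous and vanishes for $v\ge-Y$. Elsewhere, the first bound in (10) gives $|\varphi_1'(v)|\le C\ell^3\langle v\rangle^3$. Integration by parts and (20) bound its contribution by
$$C\varepsilon\ell^3\int_{-\infty}^{-Y}\langle v\rangle^{-3}dv\le C\varepsilon\ell^5\kappa(Y).$$
Since $\ell\le CM$ and $|Y-x_0|\le M$, estimate (9) shows that the first term in (19) is $O(\varepsilon\theta)$.

### 4.2 Discharge process

Condition on $\mathcal F_{-1}$ and $A_0$, which determine $w$ and $B_0$. Replacing each $g_{S_{0,i}}$ by a copy of $\hat g$ costs at most $C\varepsilon\,\ell(w)^5\kappa(w(1))$.

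It remains to compare two values of $\phi(s)=\mathbb Eu(w+\sqrt s\,\hat g)$. They are at $s=1/m$ and at
$$s=\varepsilon^2B_0=1/m+\varepsilon\hat B,\qquad \hat B=\varepsilon(B_0-\Lambda).$$
Let $\mathcal Du=\sum_kp_kD^2u[g_k,g_k]$. Gaussian integration by parts gives $\phi'(s)=\frac12\mathbb E\,\mathcal Du(w+\sqrt s\,\hat g)$. Hence, for $0\le s\le3$,
$$|\phi'(s)-\tfrac12\mathcal Du(w)|\le C\ell(w)^5\kappa(w(1)).$$
By (4) and Lemma 1(a), each of $|\hat B|$, $\ell(w)$ and $|w(1)-x_0|$ is at most $CM$. Using (9), the second term in (19) equals
$$\tfrac\varepsilon2\,\mathbb E\big[\hat B\,\mathcal Du(w)\big]+O(\varepsilon\theta).$$

Taking absolute values here would give only $O(\varepsilon)$. Instead, (4) and (5) give
$$\hat B=\theta-\sum_{k\ge0}c_kx^-_{-k}-\sum_{k\ge1}\zeta_{-k}(k).$$
Since $|\mathcal Du(w)|\le CM^5$, the constant and the first sum contribute $O(\theta)$ to $\mathbb E[\hat B\,\mathcal Du(w)]$, by (9).

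For the last sum, $\zeta_{-k}$ has mean zero given $\mathcal F_{-k-1}$, and $\omega_{-k}$ is $\mathcal F_{-k-1}$-measurable. Therefore
$$\mathbb E\big[\zeta_{-k}(k)\mathcal Du(w)\big]=\mathbb E\big[\zeta_{-k}(k)\big(\mathcal Du(w)-\mathcal Du(\omega_{-k})\big)\big].$$
By Lemma 1(a), the segment from $\omega_{-k}$ to $w$ has $|\cdot|_8$ length at most $Ck^2M$. Along it, $\ell\le CkM$ and $\kappa\le Ck^4M^2\kappa(x_0)$. Also $|\zeta_{-k}(k)|\le2k^{-14}M$. By (10) and (9), the last display is at most
$$Ck^{-3}\,\mathbb E[M^9\kappa(x_0)]\le Ck^{-3}\theta$$
in absolute value. Summing over $k$ proves Proposition 1 for $\beta\le2$.

### 4.3 Lighter loads

Now let $\beta>2$. We need a bound $C\varepsilon$ that is uniform in $\beta$. The map $\Psi$ has a Lipschitz constant independent of $\beta$. It has the fixed point
$$\bar\omega(1)=-\beta,\qquad\bar\omega(k)=\beta\sum_{i\ge k}c_i\quad(k\ge2).$$

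Compare the ward with one having $\lceil R+\sqrt R\rceil$ beds, for which $1\le\beta\le2$. Monotonicity in $N$ and Lemma 1(c) give $\|x_0^+\|_q\le C$. By (4) and (6), $\hat B$, $\varepsilon^2B_0$ and $\nu_0$ have bounded moments. By (5), so does $x_0+\beta$. Since $|x_t^--\beta|\le|x_t+\beta|$, so does $|\omega_0-\bar\omega|_8$.

Start the Gaussian chain from $\omega=\bar\omega+\eta$, again omitting stars. Its equation reads
$$x=\bar F*\tilde d-\beta+p*x^+,\qquad \tilde d_t=\eta(t)+a_t+\sum_{s=1}^{t-1}\zeta_s(t-s).$$
For fixed $\eta$ and fixed noises, the set of idle days grows with $\beta$. Thus $\tau$ is at most its value for $\beta=1$. For that value, (16) with $s=t$ gives
$$\mathbb P(\tau>t)\le Ce^{-t/C}+C\big(j\langle|\eta|_8\rangle\big)^3t^{-3+3\delta}.$$
Consequently $\|\tau\|_2\le Cj^2\langle|\eta|_8\rangle^2$.

Define
$$u(\omega)=\sum_{t\ge1}\big(\mathbb E_\omega f(\omega_t(1))-\mathbb E_{\bar\omega}f(\omega_t(1))\big).$$
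Then $\partial_ju=\mathbb E\sum_tf'(x_t-a_t)\dot x_t$, and (14) gives $\sum_t\dot x_t\le m\,\mathbb E'\tau$. As in Section 3.3, the series converges and solves the Poisson equation.

For further derivatives, hold the variables $\omega(s)+a_s$ fixed. Then $\omega(s)$ appears only in their normal density and in the argument $x_s-a_s$ of $f'$. All partial derivatives of $u$ of orders one to three are therefore at most $Cn^2\langle|\eta|_8\rangle^2$.

Return to (19). The arrival term is $O(\varepsilon)$ by (20) and the first-derivative bound. The discharge term is $O(\varepsilon)$ by the replacement and variance comparison of Section 4.2, now taking absolute values. The resulting bounds are $\varepsilon$ times polynomials in $\varepsilon^2B_0$, $|\hat B|$ and $|w-\bar\omega|_8$, all of which have bounded moments. This completes the proof of Proposition 1. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

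At every load we have $\mathbb E\kappa(Y)\le C\vartheta$. This follows from (9) when $\beta\le2$ and is trivial otherwise.

*Distribution functions.* By (20), replacing $a_0$ by an independent $a_0^*$ changes $\mathbb P(Y+a_0\le v_0)$ by at most $C\varepsilon\,\mathbb E\kappa(Y)\le C\Delta$. The function $v\mapsto\mathbb P(v+a^*_0\le v_0)$ is a bounded multiple of an admissible function. Proposition 1 gives the Kolmogorov upper bound.

*Lipschitz functions.* By approximation, it suffices to take a 1-Lipschitz $h$ whose derivative has compact support. By (20), $|\mathbb Eh(Y+a_0)-\mathbb Eh(Y+a^*_0)|\le C\varepsilon$. The function $v\mapsto\vartheta\,\mathbb Eh(v+a_0^*)$ is a bounded multiple of an admissible function. Hence $|\mathbb Eh(x_0)-\mathbb Eh(x_0^*)|\le C\varepsilon$, and undoing the scaling gives the bound $C$.

*Point probabilities.* Let $\varphi$ be the density of $a_0^*$. For $v\in\varepsilon(\mathbb Z-\Lambda)$,
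$$|\mathbb P(a_0=v)-\varepsilon\varphi(v)|\le C\varepsilon^2\langle v\rangle^{-2}.$$
This follows from Stirling's formula for $|v|\le R^{1/6}$ and from Poisson tail bounds beyond that range. With $v_0=\varepsilon(k-N)$, we obtain
$$\mathbb P(X_0=k)=\varepsilon\,\mathbb E\varphi(v_0-Y)+O(\varepsilon\Delta),\qquad\pi^*(k)=\varepsilon\,\mathbb E\varphi(v_0-Y^*).$$
Proposition 1 gives the local bound. The second formula holds for real $k$, and shows that $\pi^*$ is continuous and bounded by $C$.

*Lower bounds.* If $\beta\le2$, Lemma 1(c) gives $\mathbb E|X_0-N|\le C/\Delta$. Otherwise, Section 4.3 gives $\mathbb E|X_0-R|\le C/\Delta$. In both cases $X_0$ has an atom of mass at least $\Delta/C$, whereas $X^*_0$ has none. For the Wasserstein bound, take $h(v)=\operatorname{dist}(v,\mathbb Z)$ and use $\pi^*\le C$. This proves Theorem 1. ∎

For the corollary, taking expectations in (5) gives $\mathbb E(x_0^*)^-=\beta$. By (9), $\mathbb E[((x_0^*)^-)^2]\le C\theta$. Cauchy–Schwarz yields
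$$\mathbb P(X^*_0<N)\ge\theta/C.$$
Lemma 1(b) and (9) give $\mathbb P(x_0^*\le v)\le C\theta\langle v\rangle$ for $v\ge0$. Thus $\mathbb E(x_0^*)^+\ge1/(C\theta)$ when $\theta$ is small. When $\theta$ is bounded away from zero, the same bound follows from $x_0^*\ge\varepsilon Z_0^*-2$. Dividing the errors in Theorem 1 by these lower bounds proves Corollary 1. ∎

## 5 Computing the stationary distribution for geometric stays

For geometric LOS, Theorem 1 reduces the problem to the one-dimensional chain (3). Dai and Shi [4] compute its stationary density by a projection algorithm. In this section, $\pi^*$ denotes the density of $\hat X=X_0^*-N$.

Put $\gamma=2(N\mu-\Lambda)/(\Lambda(2-\mu))$. The reference density $\tilde\pi$ of the algorithm is a positive multiple of $e^{-\gamma v}$ for $v\ge0$, and a positive multiple of the $N(R-N,R)$ density for $v<0$. The algorithm is derived under the conjecture that $\pi^*/\tilde\pi\in L^2(\mathbb R,\tilde\pi)$.

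**Proposition 3.** *For $0<\mu<1$ and $0<\Lambda<N\mu$, the ratio $\pi^*/\tilde\pi$ is bounded. In particular, the conjecture holds.*

*Proof.* Constants in this proof may depend on $\Lambda$, $\mu$ and $N$. Let $U=\hat X+\mu\hat X^-$, and let $\varphi_\xi$ be the density of $\xi_1$. Then $\pi^*(v)=\mathbb E\varphi_\xi(v-U)$.

Since $U\le\hat X^+$, iterating (3) shows that $\hat X^+$ is stochastically dominated by the maximum of the random walk with steps $\xi_t$. As $\mathbb Ee^{\gamma\xi_1}=1$, the martingale maximal inequality gives $\mathbb P(U>s)\le e^{-\gamma s}$ for every real $s$. Hence
$$\pi^*(v)\le\int|\varphi_\xi'(v-s)|\,\mathbb P(U>s)\,ds\le Ce^{-\gamma v}.$$

For the left tail, (2) gives $U\ge(1-\mu)\hat X\ge U'$, where $U'=(1-\mu)(R-N+Z_0^*)$. The function $s\mapsto\varphi_\xi(v-s)$ decreases for $s\ge v-\mathbb E\xi_1$. Therefore
$$\pi^*(v)\le\mathbb E\varphi_\xi(v-U')+\|\varphi_\xi\|_\infty\,\mathbb P(U'<v-\mathbb E\xi_1).$$
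The first term is exactly the $N(R-N,R)$ density. For $v\le0$, the second is at most a constant times that density, because $U'$ is normal with variance $(1-\mu)^2R<R$. ∎
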